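# Sequential Shortest Path Interdiction with Noisy Standard Feedback: Polynomial Convergence for Smoothed Costs and a Finite-Precision Evader

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interdictor repeatedly blocks at most $k$ of the $m$ arcs of a network with unknown costs, and is told only the total cost of the evader's path. In the worst case this *standard feedback* forces an exponentially long search, even if it is exact. We show that a small random perturbation of the costs removes the obstruction, even if the feedback is inexact.

Suppose that the costs are drawn once, independently, from unknown densities on $[0,1]$ bounded by $\phi$. Suppose also that the evader follows shortest paths, with consistent tie-breaking, for fixed weights that depend on at most the first $b$ binary digits of each cost. If totals are reported to $b+O(\log(m\phi/\epsilon\delta))$ digits, then a randomized policy needs only $O(m^2\log^3 m\,(k\log m+\log(1/\delta)))$ periods to find, with probability $1-\delta$, an interdiction that costs the evader at least the full-information optimum minus $\epsilon$. When $2^b$, $\phi$, $1/\epsilon$ and $1/\delta$ are polynomial in $m$, convergence remains polynomial under independent Gaussian reporting noise. The result extends to all routing rules of polynomial combinatorial complexity, and for such rules the required number of digits is optimal up to an additive logarithmic term. The bounds count periods. The policy is not computationally efficient.

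*Key words:* network interdiction, shortest path, learning, limited feedback, smoothed analysis

## 1. Introduction

**Background and Motivation.** In shortest path interdiction, an interdictor removes arcs from a network so as to make an evader's cheapest route as expensive as possible (Israeli and Wood 2002). Borrero et al. (2016) introduce a repeated version in which she does not know the costs and must learn them from his responses. They obtain polynomial convergence when she sees each path together with its arc costs. Borrero et al. (2019) show that seeing the path and its total cost is enough. Ketkov and Prokopyev (2020) study the evader's side of this interaction.

Yang et al. (2021) ask what can be done when paths are not seen. Their *standard feedback* reveals only the total cost, a quantity that might be estimated from prices in an illegal market. They bound the convergence time of their greedy policies by $\binom mk+1$ and give an instance of that order. They recover a polynomial bound by assuming that individual arcs, and their costs, are occasionally revealed. This leaves open whether observing arcs is necessary on typical instances, or only on specially constructed ones.

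**Limited Feedback and Limited Precision.** A useful answer should tolerate error, because a total inferred from market data has few reliable digits. A random subset sum with polynomially many exact digits can identify its summands (Lagarias and Odlyzko 1985, Frieze 1986). A report with $O(\log m)$ digits cannot: it takes polynomially many values, and there may be exponentially many paths.

We use the smoothed model of Spielman and Teng (2004), in the form given by Beier and Vöcking (2006). An adversary chooses a bounded density for each cost, and the costs are then drawn *once*. In smoothed bandit models such as that of Kannan et al. (2018), new randomness arrives in every period and the learner sees the perturbed features. Here neither holds. The interdictor has a single unobserved perturbation, and her decisions become correlated with it as she learns.

**Contribution.** Theorem 1 shows that observing arcs is unnecessary in this model, provided that the evader uses a fixed routing rule of polynomial complexity that depends on only $b$ digits of each cost. Logarithmically more digits of feedback then give an $\epsilon$-optimal interdiction, with high probability, in polynomially many periods. For shortest-path rules the number of periods is $\tilde O(km^2)$. The theorem holds on every network, and reporting errors within the tolerance may be adversarial. We know of no earlier polynomial bound for fixed costs and totals of logarithmic precision.

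There are three consequences.

- For logarithmic $b$ and polynomial $\phi$, totals observed with Gaussian noise give polynomial convergence and sublinear regret with polynomial dependence on $m$ (Corollary 1).
- For *every* instance with polynomially bounded integer costs, a greedy evader and consistent tie-breaking, small persistent per-arc measurement errors allow the exact $k$ most vital arcs to be found in polynomially many periods, with high probability (Corollary 2). Without those errors, exponentially many periods can be necessary.
- Against an evader who is exactly greedy for the perturbed costs, $O(k\log m+\log(\phi/\epsilon\delta))$ digits suffice (Corollary 3). We do not know whether the factor $k$ can be removed in this case.

Propositions 1 and 2 show that the feedback must resolve the perturbation and, for general routing rules, nearly all the digits that the evader uses.

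The main new tool is a way to learn linear structure in the unseen paths without decoding them. Integer multiples of one vector of reports, taken modulo one, act as fresh samples from a torus determined by the paths. Averaging the Hessian of a periodic function over these samples yields a matrix of small trace that fixes the column space of the path matrix. This matrix does not depend on the low-order digits of the costs, so the same digits can be used again in every round.

The other ingredients are borrowed:

- Pairwise independent sampling from a short seed follows Chor and Goldreich (1989).
- The relation between a Hessian and a covariance is familiar from Tweedie's formula (Efron 2011).
- Reusing randomness by random rounding is due to Saks and Zhou (1999); see also Hoza and Klivans (2018).
- Sampling candidates and discarding those that the sample settles follows Clarkson (1995) and Kane et al. (2019).
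- We also use double sampling (Vapnik and Chervonenkis 1971), barycentric spanners (Awerbuch and Kleinberg 2008), and the quadratic lifting of 0/1 vectors (Lovász and Schrijver 1991).

Section 2 gives the model and the policy. Section 3 states the convergence theorem and the lower bounds, Section 4 derives the consequences, and Section 5 concludes. Appendix A contains all proofs.

## 2. Mathematical Model and Interdiction Policies

### 2.1. Problem Description

**Preliminaries.** Let $G=(V,A)$ be a known directed network with $m=|A|\ge2$ arcs, source $1$ and sink $n$. Parallel arcs are allowed. Let $\mathcal I$ be the family of sets of at most $k$ arcs, where $k\ge1$, and assume that none of them separates $1$ from $n$. We identify a simple $1$–$n$ path with its incidence vector in $\{0,1\}^m$. For $c\in[0,1]^m$, let $z_c(I)$ be the cost of a shortest path avoiding $I$. The full-information value for the true costs $c$ is

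$$z^*=\max_{I\in\mathcal I}z_c(I).$$

**The Evader.** A *routing rule* $r$ assigns to each $I\in\mathcal I$ a path $r(I)$ that avoids $I$. If the interdictor blocks $I^t$ in period $t$, the evader pays $z^t=c^\top r(I^t)$. As for the general evader of Yang et al. (2021), his path need not be shortest. We therefore call $(z^*-z^t)^+$ the *loss* of period $t$, and its sum over periods the *generalized regret*.

For a sequence $I_1,\dots,I_N$, the *path matrix* of $r$ is the $N\times m$ matrix with rows $r(I_1)^\top,\dots,r(I_N)^\top$.

**Definition 1.** A family $\mathcal R$ of rules has *complexity* $d$, an integer with $d\ge m$, if for every $N$ and every sequence of $N$ interdictions its members have at most $(N+1)^d$ distinct path matrices. ■

Any family of at most $2^d$ rules has complexity $d$. For the main example, fix an order on paths. For $w\in\mathbb R^m$, let $r_w(I)$ be the first $w$-shortest path avoiding $I$, and let $\mathcal R_{SP}=\{r_w:w\in\mathbb R^m\}$. Breaking ties by unknown secondary weights amounts to perturbing $w$, so such rules also belong to $\mathcal R_{SP}$. The next lemma is a standard fact about vertices of Minkowski sums.

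**Lemma 1.** *The family $\mathcal R_{SP}$ has complexity $m$.*

Write $c^{[b]}=2^{-b}\lfloor2^bc\rfloor$ for the costs truncated to $b\ge0$ binary digits. We assume the following.

**A1.** The costs are independent, have densities on $[0,1]$ bounded by $\phi$, and do not change over time.

**A2.** The evader uses a single rule $r$ from a family $\mathcal R$ of complexity $d$. The rule is a function of $c^{[b]}$.

The interdictor knows $\phi$, $b$ and $\mathcal R$. She does not know the densities, the rule, or how the rule depends on $c^{[b]}$.

**Example 1.** Let an adversary choose nominal costs, and let each true cost be uniform on an interval of length $1/\phi$ containing its nominal value. An evader who plans with the nominal costs satisfies A2 with $b=0$ and $d=m$. An evader who plans with $c^{[b]}$ also satisfies A2 with $d=m$, and his path is always within $m2^{-b}$ of shortest. ■

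### 2.2. Feedback

The interdictor observes no arcs. She receives one number per period.

**A3.** The report $\tilde z^t$ satisfies $|\tilde z^t-z^t|\le\eta$.

The errors may depend on the costs, the history and her random choices. Rounding is a special case, and we refer to $\log_2(1/\eta)$ as the number of *digits* of the feedback. Random noise is treated in Section 4.

### 2.3. SDE Policies

Our policies *sample* candidate interdictions, *dilate* the reports, and *eliminate* candidates (SDE). They work in rounds of $N$ periods.

**Preliminaries.** Fix $\epsilon,\delta\in(0,1)$. Let $N$ be the least positive integer such that

$$N\ge20p\log_2(2N+1),\qquad\text{where } D=\lfloor28d\ln(N+1)\rfloor,\quad p=(D+2m+1)^2. \tag{1}$$

Then $N=O(d^2\log^3d)$ and $N\ge80m^2$. Set

$$R=\Big\lceil\log_2\frac{4|\mathcal I|}{\delta}\Big\rceil,\qquad\gamma=\frac{\epsilon}{4N^3},\qquad\xi=\frac{\gamma\delta}{32RN^2},\qquad b'=b+\Big\lceil\log_2\frac m\xi\Big\rceil,$$

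$$\phi'=\frac{4m2^{b'}\phi}{\delta},\qquad L=\Big\lceil\phi'\Big(\frac{6\cdot10^4Rm^2N^3}{\delta\xi^3}\Big)^2\Big\rceil,\qquad\eta_0=\frac{\xi}{51NL}. \tag{2}$$

Given $I_1,\dots,I_N$, let $\mathcal Y$ be the set of path matrices of the rules in $\mathcal R$, and let

$$\mathcal W=\big\{Y\theta:\ Y\in\mathcal Y,\ \theta\in\{0,\tfrac1N,\dots,\tfrac{N-1}N\}^m\big\}.$$

For $y\in\mathbb R^N$ define

$$\Delta_x(y)=\sum_{j=1}^N\big(1-\cos2\pi(y_j-x_j)\big),\qquad F(y)=\ln\sum_{x\in\mathcal W}e^{-\Delta_x(y)},\qquad H(y)=\mathrm{Id}+\frac{\nabla^2F(y)}{4\pi^2}. \tag{3}$$

These functions are $\mathbb Z^N$-periodic, and the interdictor can evaluate them.

**Information Update.** She maintains a set $\mathcal X$ of candidates, initially $\mathcal I$. A round has five steps.

(i) Draw $I_1,\dots,I_N$ independently and uniformly from $\mathcal X$. Implement them, and collect the reports in $\tilde z\in\mathbb R^N$.

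(ii) Compute $\hat H=\frac1L\sum_{\ell=1}^LH(\ell\tilde z)$.

(iii) Draw $\omega$ uniformly from $[0,\gamma)$. Round each entry of $\hat H$ and $\tilde z$ to the nearest point of $\omega+\gamma\mathbb Z$, obtaining $\check H$ and $\check z$.

(iv) Let $\mathcal U=\{u\in\{0,1\}^N:\|\check Hu-u\|_\infty\le N\gamma/2\}$, and form the uncertainty set

$$\mathcal C=\big\{\hat c\in[0,1]^m:\ \|\hat Y\hat c-\check z\|_\infty\le\gamma\text{ for some }\hat Y\in\mathcal Y\text{ with all columns in }\mathcal U\big\}. \tag{4}$$

(v) Replace $\mathcal X$ by

$$\mathcal X'=\big\{I\in\mathcal X:\ z_{\hat c}(I)>\max_j\check z_j+\epsilon/2\text{ for some }\hat c\in\mathcal C\big\}. \tag{5}$$

**Definition 2.** The SDE policy performs rounds until $\mathcal X$ is empty or $R$ rounds are complete. It then commits to an interdiction $\hat I$ that received the largest rounded report in any round. ■

Like the greedy and robust policies of Yang et al. (2021), the policy judges an interdiction by the cost vector least favorable to the evader. The distinctive step is the restriction to $\mathcal U$ in (4). It discards cost vectors that can explain the reports only through numerical coincidences.

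## 3. SDE Policies under Standard Feedback

### 3.1. Convergence

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that A1–A3 hold with*

$$\eta\le\frac1{2^b\phi}\Big(\frac{\epsilon\delta}{d}\Big)^{C}. \tag{6}$$

*The SDE policy commits after at most*

$$NR=O\big(d^2\log^3d\,(\log|\mathcal I|+\log(1/\delta))\big)$$

*periods. There is an event of probability at least $1-\delta$, determined by $c$ and the policy's random choices, on which*

$$c^\top r(\hat I)\ge z^*-\epsilon$$

*for every sequence of errors allowed by A3.*

For shortest-path rules $d=m$, and $|\mathcal I|\le(m+1)^k$, which gives the bound in the abstract. The number of periods does not depend on $\epsilon$, $\phi$ or $b$. These parameters affect only the precision.

The proof rests on four lemmas. For $Y\in\mathcal Y$, define

$$\bar H_Y=\int_{[0,1]^m}H(Y\theta)\,d\theta .$$

**Lemma 2.** *For all $i,j,y,y'$, we have $|H_{ij}(y)|\le3$ and $|H_{ij}(y)-H_{ij}(y')|\le51N\|y-y'\|_\infty$. For each $Y\in\mathcal Y$, the matrix $\bar H_Y$ is positive semidefinite, and*

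$$\bar H_YY=Y,\qquad\operatorname{tr}\bar H_Y\le7d\ln(N+1).$$

A matrix of small trace has few eigenvalues near one. Together with integrality, this turns an approximation of $\bar H_Y$ into an exact rank bound.

**Lemma 3.** *If every entry of $\check H$ is within $\gamma/2$ of the corresponding entry of $\bar H_Y$, then $\mathcal U$ contains the columns of $Y$ and spans a space of dimension at most $D$.*

The interdictor cannot integrate over $\theta$, because she does not know $Y$. She does know $\ell Yc=Y(\ell c)$ approximately, and the points $\ell c$ modulo one are an adequate substitute for uniform samples.

**Lemma 4.** *Let $c_1,\dots,c_m$ be independent, with densities on $[0,1]$ bounded by $\phi'$. Let $\Psi:\mathbb R^m\to[-3,3]$ be $\mathbb Z^m$-periodic and $\Lambda$-Lipschitz in the maximum norm. For $0<\xi\le\Lambda$,*

$$\Pr\Big[\Big|\frac1L\sum_{\ell=1}^L\Psi(\ell c)-\int_{[0,1]^m}\Psi\Big|>\xi\Big]\le\frac{288m\Lambda}{\xi^3}\sqrt{\frac{\phi'}L}.$$

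Finally, low rank is enough to rule out most candidates without trying them, although the paths remain unknown.

**Lemma 5.** *Fix $c\in[0,1]^m$, $r\in\mathcal R$ and a nonempty $\mathcal X\subseteq\mathcal I$. Draw $I_1,\dots,I_N$ as in step (i). Let $\mathcal U\subseteq\{0,1\}^N$ span at most $D$ dimensions, and let $|\check z_j-c^\top r(I_j)|\le\gamma$ for all $j$. Both $\mathcal U$ and $\check z$ may depend on the sample and on further randomness. Then the set defined by (4) and (5) satisfies $\mathbb E|\mathcal X'|\le|\mathcal X|/2$.*

Lemma 4 requires the test function to be chosen without knowledge of the low-order digits of $c$, whereas later rounds depend on earlier reports. Step (iii) resolves this. With high probability, the policy makes exactly the decisions of an ideal procedure that never looks at those digits.

**Remark 1.** The proof uses only that the evader's responses are 0/1 solutions of a fixed linear system, and that any such solution avoiding $I$ costs at least $z_{\hat c}(I)$. Theorem 1 therefore also holds for other followers of this type, such as one who chooses a perfect matching. ■

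### 3.2. Necessity of Precision

The next two results apply to every policy, including randomized ones. The first shows that the feedback must resolve the perturbation.

**Proposition 1.** *Let $G$ consist of $m>k$ parallel arcs, and let $0<\sigma\le1/4$. For every policy and every $T$, there is an instance of A1–A3 with $\mathcal R=\mathcal R_{SP}$, $b=0$, $\phi=1/\sigma$ and $\eta=\sigma$ in which, with probability at least $1-T/\binom mk$, each of the first $T$ periods has loss at least $1/2$. The same conclusion holds for some deterministic costs in $\{0,1\}^m$, with a greedy evader and exact reports.*

The second shows that the factor $2^{-b}$ in (6) is needed, even if the evader is almost greedy. It exploits the density of random subset sums (see Lueker 1998).

**Proposition 2.** *Let $k\ge1$, $q\ge2$ and $0<\zeta\le1/4$. There are a network with $m=O(kq^2)$ arcs and a family $\mathcal R$ of complexity polynomial in $m$ with the following property. For every policy and every $T$, there is an instance of A1–A3 with*

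$$\phi=4q/\zeta,\qquad b=q+O(\log(q/\zeta)),\qquad\eta=2^{-q},$$

*in which the evader's path is always within $\zeta$ of shortest and, with probability at least $1-ke^{-k-1}-T/\binom{2k}k$, each of the first $T$ periods has loss at least $1/2$.*

Take $k=q$ and $\zeta=1/q$, with $q\ge4$. Then $b+O(\log m)$ digits give polynomial convergence by Theorem 1, for fixed $\epsilon$ and $\delta$. With $b-O(\log m)$ digits, $2^{\Omega(m^{1/3})}$ periods may be required.

## 4. Noisy Feedback and the Case of a Greedy Evader

The tolerance in (6) is inverse polynomial, so it can be reached by averaging repeated observations.

**Corollary 1.** *Assume A1 and A2, and let each report equal $z^t$ plus an independent standard normal error. There are absolute constants $C'$ and $\alpha>0$ such that:*

*(i) some policy commits, after at most $(2^b\phi)^2(d/\epsilon\delta)^{C'}$ periods, to an interdiction with loss at most $\epsilon$ with probability at least $1-\delta$;*

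*(ii) for every horizon $T\ge2$, some policy has expected generalized regret at most $3m(2^b\phi)^2d^{C'}T^{1-\alpha}$.*

The perturbation may also lie entirely in the measurement. In the next result the costs are arbitrary integers, and the evader knows them and is exactly greedy. As in Bayrak and Bailey (2008), the two players attach different costs to the arcs.

**Corollary 2.** *Let $w\in\{0,\dots,W\}^m$ be arbitrary, and let the evader use $r_w$. Let $e_a$, $a\in A$, be drawn once, independently and uniformly from $[0,\sigma]$, where $0<\sigma\le1/(4m)$. Suppose that a path $P$ is reported as $\sum_{a\in P}(w_a+e_a)$, up to an arbitrary error of at most $\sigma\big(\delta/(2m(W+1))\big)^C$.*

*Then, with probability at least $1-\delta$, the SDE policy commits to an exact set of $k$ most vital arcs for $w$ within $O(m^2\log^3m\,(k\log m+\log(1/\delta)))$ periods. If the additional errors are independent standard normal instead, a number of periods polynomial in $m$, $W$, $1/\sigma$ and $1/\delta$ suffices.*

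By the last sentence of Proposition 1, this conclusion fails when all errors are zero. Persistent measurement error can thus reduce the time to convergence exponentially.

An evader who is exactly greedy for the perturbed costs is covered by taking $b$ large enough.

**Corollary 3.** *Assume A1 and A3, and let the evader always take a $c$-shortest path. There is an absolute constant $C''$ such that, if $\eta\le|\mathcal I|^{-1}\phi^{-2}(\epsilon\delta/m)^{C''}$, an SDE policy commits within $O(m^2\log^3m\,(k\log m+\log(1/\delta)))$ periods to an interdiction satisfying $z_c(\hat I)\ge z^*-\epsilon$ with probability at least $1-\delta$.*

## 5. Conclusions

Under A1 and A2, an interdictor can learn from total costs alone in polynomially many periods, using only logarithmically more digits than the evader does. The exponential worst case of standard feedback does not survive a small random perturbation that the evader ignores.

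Three limitations remain. First, for an evader who is exactly greedy for the perturbed costs, Corollary 3 needs $O(k\log m)$ digits rather than $O(\log m)$. His choices between nearly tied paths depend on the digits that our argument keeps unused. Second, the evader's rule is fixed, so an evader who adapts to the history is not covered. Third, a direct evaluation of (3) and (5) takes exponential time, and the constant $C$ is large. An implementation based on polynomially many mixed-integer programs would be a natural next step.

## Appendix A: Proofs for Theoretical Results

**Proof of Lemma 1.** The vector $\sum_jr_w(I_j)$ lies in $\{0,\dots,N\}^m$, so it suffices to show that it determines the path matrix. Suppose that $w$ and $w'$ give the same sum. For each $j$ we have $w^\top r_w(I_j)\le w^\top r_{w'}(I_j)$. The two sides have equal sums over $j$, so equality holds for each $j$. The same is true with $w$ and $w'$ exchanged. Both paths are therefore shortest for both weight vectors, and the common tie-breaking order makes them equal. ■

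**Proof of Lemma 2.** Fix $y$. Let $\mathsf E$ and $\mathsf{Cov}$ refer to the distribution on $\mathcal W$ that gives $x$ probability $e^{-\Delta_x(y)-F(y)}$. Put $s_j=\sin2\pi(y_j-x_j)$ and $t_j=\cos2\pi(y_j-x_j)$. Differentiating (3) twice gives

$$H(y)=\mathsf{Cov}(s)+\operatorname{diag}\big(\mathsf E[1-t_j]\big). \tag{7}$$

Thus $H(y)$ is positive semidefinite, its entries are at most $3$ in absolute value, and $\bar H_Y$ is positive semidefinite.

*Lipschitz bound.* For a function $h$ of $x$ and $y$, differentiation with respect to $y_l$ gives

$$\partial_l\mathsf E[h]=\mathsf E[\partial_lh]-2\pi\,\mathsf{Cov}(h,s_l).$$

If $h$ is $s_i$, $s_is_j$ or $t_i$, then $|h|\le1$ and $|\partial_lh|\le2\pi$, so $|\partial_l\mathsf E[h]|\le4\pi$. By (7), $|\partial_lH_{ij}|\le4\pi+8\pi+4\pi<51$. Summing over $l$ proves the bound.

*Trace bound.* Since $s_j^2\le2(1-t_j)$, equation (7) gives $\operatorname{tr}H(y)\le3\,\mathsf E[\Delta_x(y)]$. The entropy of the distribution equals $\mathsf E[\Delta_x(y)]+F(y)$ and is at most $\ln|\mathcal W|$. Also, $F(y)\ge-\min_x\Delta_x(y)$. Hence

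$$\operatorname{tr}H(y)\le3\big(\ln|\mathcal W|+\min_{x\in\mathcal W}\Delta_x(y)\big).$$

We have $|\mathcal W|\le(N+1)^dN^m\le(N+1)^{2d}$. Let $y=Y\theta$, and round each $\theta_a$ to the nearest multiple of $1/N$ modulo one. Because $Y$ has 0/1 entries, this gives a point $x\in\mathcal W$ within $m/(2N)$ of $y$, modulo one, in every coordinate. Then $\Delta_x(y)\le\pi^2m^2/(2N)\le1$. Therefore

$$\operatorname{tr}H(Y\theta)\le6d\ln(N+1)+3\le7d\ln(N+1),$$

and the same bound holds for $\bar H_Y$.

*Fixed columns.* Let $Y_a$ be a column of $Y$. The map $\theta\mapsto\nabla F(Y\theta)$ is $\mathbb Z^m$-periodic, and its derivative in $\theta_a$ is $\nabla^2F(Y\theta)Y_a$. This derivative integrates to zero over $[0,1]^m$. By (3), $\bar H_YY_a=Y_a$. ■

**Proof of Lemma 3.** For every $u\in\{0,1\}^N$ we have $\|(\check H-\bar H_Y)u\|_\infty\le N\gamma/2$. By Lemma 2, the columns of $Y$ therefore lie in $\mathcal U$. Moreover, every $u\in\mathcal U$ satisfies $\|\bar H_Yu-u\|_2\le N^{3/2}\gamma$.

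Let $E$ be the span of the eigenvectors of $\bar H_Y$ with eigenvalue at least $1/2$, and let $\nu=\dim E$. Lemma 2 gives $\nu\le14d\ln(N+1)$. Each $u\in\mathcal U$ is within distance $2N^{3/2}\gamma$ of $E$.

Suppose that $\mathcal U$ contains $2\nu+1$ linearly independent vectors, and let $M$ have them as its columns. There are at most $N$ columns, so every singular value of $M$ is at most $N$. Projecting the columns onto $E$ changes $M$ by at most $2N^2\gamma\le1/(2N)$ in Frobenius norm. Hence all but the largest $\nu$ singular values are at most $1/(2N)$. Since $\det(M^\top M)$ is a positive integer,

$$1\le\det(M^\top M)^{1/2}\le N^\nu(2N)^{-\nu-1}<1,$$

a contradiction. Thus $\mathcal U$ spans at most $2\nu\le D$ dimensions. ■

**Proof of Lemma 4.** Put $h=\xi/(2\Lambda)$ and $\Psi_0=\Psi-\int\Psi$, so that $|\Psi_0|\le6$. Let $\upsilon$ and $\upsilon'$ be uniform on $[0,h]^m$, independent of each other and of $c$. Define $\Psi_1(\theta)=\mathbb E\,\Psi_0(\theta+\upsilon)$. Then $|\Psi_1-\Psi_0|\le\xi/2$. For $S=\frac1L\sum_\ell\Psi_1(\ell c)$,

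$$\mathbb E S^2=\frac1{L^2}\sum_{\ell,\ell'}\mathbb E\big[\Psi_0(\ell c+\upsilon)\,\Psi_0(\ell'c+\upsilon')\big].$$

Fix $\ell$ and $\ell'$. The pairs $(\ell c_a+\upsilon_a,\ \ell'c_a+\upsilon'_a)$ modulo one are independent across $a$. Let $\varrho_{a,\ell,\ell'}$ denote their densities on $[0,1]^2$. If all these densities were uniform, the expectation above would vanish. The $L^1$ distance between product densities is at most the sum of the distances between their factors, so

$$\big|\mathbb E[\Psi_0(\ell c+\upsilon)\Psi_0(\ell'c+\upsilon')]\big|\le36\sum_a\|\varrho_{a,\ell,\ell'}-1\|_2 .$$

Let $g_a$ be the density of $c_a$, and let $\chi$ be the uniform density on $[0,h]$. Parseval's identity gives

$$\|\varrho_{a,\ell,\ell'}-1\|_2^2=\sum_{(i,j)\ne(0,0)}|\hat\chi(i)|^2|\hat\chi(j)|^2\,|\hat g_a(i\ell+j\ell')|^2,$$

together with $\sum_i|\hat\chi(i)|^2=1/h$ and $\sum_i|\hat g_a(i)|^2\le\phi'$.

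If $(i,j)\ne(0,0)$, then $i\ell+j\ell'$ is injective in at least one of $\ell$ and $\ell'$ when the other is fixed. The average of $|\hat g_a(i\ell+j\ell')|^2$ over $\ell,\ell'$ is therefore at most $\phi'/L$. By the Cauchy–Schwarz inequality, the average of $\|\varrho_{a,\ell,\ell'}-1\|_2$ is at most $h^{-1}\sqrt{\phi'/L}$. Hence

$$\mathbb ES^2\le\frac{72m\Lambda}{\xi}\sqrt{\frac{\phi'}L}.$$

The event in the lemma implies $|S|>\xi/2$, and Markov's inequality applied to $S^2$ finishes the proof. ■

**Proof of Lemma 5.** Let $\mathcal F$ be the set of functions $I\mapsto\hat r(I)_a$, for $\hat r\in\mathcal R$ and $a\in A$. For $f=(f_1,\dots,f_D)\in\mathcal F^D$, define

$$v_f(I)=\big(1,\ f_1(I),\dots,f_D(I),\ r(I),\ \mathbf 1_I\big),\qquad\Phi_f(I)=v_f(I)v_f(I)^\top\in\mathbb R^p,$$

where $\mathbf 1_I$ is the incidence vector of $I$. Say that $I$ is *$f$-covered* if

$$\Phi_f(I)=\sum_{j=1}^N\lambda_j\Phi_f(I_j)\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le p. \tag{8}$$

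*Step 1: covered candidates are eliminated.* If $\mathcal C$ is empty, so is $\mathcal X'$. Otherwise, consider the members of $\mathcal F$ whose vector of values on $I_1,\dots,I_N$ lies in $\mathcal U$. Choose $f_1,\dots,f_D$ among them, with repetition if necessary, whose vectors span all these vectors.

We claim that $I\notin\mathcal X'$ whenever $I$ is $f$-covered and

$$c^\top r(I)\le\max_jc^\top r(I_j). \tag{9}$$

Take any $\hat c\in\mathcal C$, with a witness $\hat Y$ in (4) that comes from a rule $\hat r$. By the choice of $f$, there is a matrix $\Gamma$ with $\hat r(I_j)=\Gamma v_f(I_j)$ for all $j$. Put $y=\Gamma v_f(I)$.

The first coordinate of $v_f$ is one, so every polynomial $Q$ of degree at most two in $v_f$ is a linear function of $\Phi_f$. Thus (8) gives

$$Q(v_f(I))=\sum_j\lambda_jQ(v_f(I_j)). \tag{10}$$

Apply (10) to three kinds of polynomials in $v$:

- $(\Gamma v)_a^2-(\Gamma v)_a$, for each arc $a$;
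- the product of $(\Gamma v)_a$ with the coordinate of $v$ that records whether $a$ is blocked;
- the residual of each unit flow conservation equation at $\Gamma v$.

Each of these vanishes at every $v_f(I_j)$, because $\hat r(I_j)$ is a path avoiding $I_j$. It follows that $y$ is a 0/1 unit flow from $1$ to $n$ that avoids $I$. Such a flow contains a path, and $\hat c\ge0$, so $z_{\hat c}(I)\le\hat c^\top y$.

The quantity $\hat c^\top y-c^\top r(I)$ is linear in $v_f(I)$. One more application of (10) gives

$$\hat c^\top y-c^\top r(I)=\sum_j\lambda_j\big(\hat c^\top\hat r(I_j)-c^\top r(I_j)\big)\le2p\gamma,$$

since both terms in each parenthesis are within $\gamma$ of $\check z_j$. With (9),

$$z_{\hat c}(I)\le\max_j\check z_j+(2p+1)\gamma\le\max_j\check z_j+\epsilon/2 .$$

This proves the claim.

*Step 2: most candidates are covered, for all $f$ at once.* Draw a second sample $I'_1,\dots,I'_N$ uniformly from $\mathcal X$, independently of everything else. Let $\mathcal B$ be the event that, for some $f\in\mathcal F^D$, more than $N/8$ of its members are not $f$-covered. We show that $\Pr[\mathcal B]\le1/8$.

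Condition on the $N$ unordered pairs $\{I_j,I_j'\}$, regarded as $2N$ positions. Independent fair coins decide which position in each pair belongs to the first sample. For $f\in\mathcal F^D$ and a $p$-tuple $J$ of positions, let $Z(f,J)$ be the set of positions whose vector $\Phi_f$ is not a combination of the vectors at $J$ with coefficients in $[-1,1]$. This set does not depend on the coins.

The members of $\mathcal F$ have at most $m(2N+1)^d\le(2N+1)^{d+1}$ distinct restrictions to the positions. Since $(d+1)D\le p$, there are at most $(2N+1)^{2p}$ sets $Z(f,J)$.

Suppose that $\mathcal B$ occurs for $f$. Among $\Phi_f(I_1),\dots,\Phi_f(I_N)$, choose a basis of their span with the largest volume, and pad it by repetition to a $p$-tuple $J$. By Cramer's rule, every $\Phi_f(I_j)$ is a combination of this basis with coefficients in $[-1,1]$. So $Z(f,J)$ lies entirely in the second sample. It also contains every member of that sample that is not $f$-covered, so it has more than $N/8$ elements.

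A fixed set of more than $N/8$ positions lies entirely in the second sample with probability at most $2^{-N/8}$. By (1),

$$\Pr[\mathcal B]\le(2N+1)^{2p}\,2^{-N/8}\le(2N+1)^{-p/2}\le1/8 .$$

*Step 3.* The set $\mathcal X'$ is independent of the second sample. Hence $\mathbb E|\mathcal X'|/|\mathcal X|$ equals the expected fraction of that sample lying in $\mathcal X'$. By symmetry, each $I_j'$ violates (9) with probability at most $1/(N+1)$. Steps 1 and 2 bound the expected fraction by $\frac18+\frac18+\frac1{N+1}\le\frac12$. ■

**Proof of Theorem 1.** The quantities $N$, $R$, $1/\gamma$ and $1/\xi$ are bounded by fixed powers of $d/(\epsilon\delta)$. By (2), so is $1/(2^b\phi\,\eta_0)$. Since $d\ge2$, we can choose $C$ so that (6) implies $\eta\le\eta_0$. The bound on the number of periods is immediate from Definition 2.

Draw all of the policy's randomness in advance. For each round this consists of the shift $\omega$ and of $N$ uniform numbers used to select from $\mathcal X$. Put $c^\circ=c^{[b']}$, and note that $m2^{-b'}\le\xi$.

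*The ideal run.* Run the policy with the same randomness but with one change. In step (iii), round $\bar H_Y$ and $Yc^\circ$ in place of $\hat H$ and $\tilde z$, where $Y$ is the true path matrix of the round. By A2, and because $b'\ge b$, this entire run is a function of $c^\circ$ and the policy's randomness.

In every ideal round, $|\check z_j-c^\top r(I_j)|\le\gamma/2+\xi\le\gamma$. By Lemma 3, the set $\mathcal U$ spans at most $D$ dimensions and contains the columns of $Y$. In particular, $c\in\mathcal C$.

Conditionally on $c$ and on the earlier rounds, Lemma 5 applies. The expected number of candidates left after $R$ rounds is therefore at most $|\mathcal I|2^{-R}\le\delta/4$. Thus the event

$$\mathcal E_1=\{\text{the ideal run ends with }\mathcal X=\emptyset\}$$

has probability at least $1-\delta/4$.

On $\mathcal E_1$, an interdiction attaining $z^*$ is eliminated in some round. Since $c\in\mathcal C$ in that round, (5) gives $z^*\le\max_j\check z_j+\epsilon/2$. The interdiction $\hat I$ has the largest rounded report of all, so

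$$c^\top r(\hat I)\ge z^*-\epsilon/2-\gamma\ge z^*-\epsilon .$$

It remains to show that the actual run agrees with the ideal run.

*Conditional densities.* Let $\mathcal E_2$ be the event that, for every arc $a$, the dyadic interval of length $2^{-b'}$ containing $c_a$ has probability at least $\delta2^{-b'}/(4m)$. There are $2^{b'}$ intervals per arc, so $\Pr[\mathcal E_2]\ge1-\delta/4$. The event $\mathcal E_2$ is determined by $c^\circ$. Given a value of $c^\circ$ for which it holds, the costs are independent, with densities bounded by $\phi'$.

*Accuracy of the dilations.* Let $\mathcal E_3$ be the event that, in every ideal round, each entry of $\frac1L\sum_\ell H(\ell Yc)$ is within $\xi$ of the corresponding entry of $\bar H_Y$.

Condition on the policy's randomness and on a value of $c^\circ$ for which $\mathcal E_2$ holds. This fixes $H$ and $Y$ in all ideal rounds, and leaves $c$ with the product law just described. By Lemma 2, the function $\Psi(\theta)=H_{ij}(Y\theta)$ satisfies the hypotheses of Lemma 4 with $\Lambda=51mN$. A union bound over at most $RN^2$ entries, together with (2), gives

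$$\Pr[\mathcal E_2\setminus\mathcal E_3]\le RN^2\cdot\frac{288\cdot51\,m^2N}{\xi^3}\sqrt{\frac{\phi'}{L}}\le\frac\delta4 .$$

*Rounding.* Let $\mathcal E_4$ be the event that no quantity rounded in the ideal run is within $2\xi$ of a rounding boundary. Each such quantity is independent of the shift $\omega$ of its own round, so it is that close with probability $4\xi/\gamma$. There are at most $2RN^2$ such quantities. Hence $\Pr[\mathcal E_4]\ge1-8RN^2\xi/\gamma=1-\delta/4$.

*Coupling.* The intersection of $\mathcal E_1,\dots,\mathcal E_4$ has probability at least $1-\delta$, and it does not depend on the reporting errors. Assume that it occurs, and that the two runs agree before some round. They then implement the same interdictions in that round.

We have $\|\tilde z-Yc\|_\infty\le\eta_0$. By Lemma 2, each entry of $\hat H$ is within $51NL\eta_0=\xi$ of the corresponding entry of $\frac1L\sum_\ell H(\ell Yc)$. By $\mathcal E_3$, it is therefore within $2\xi$ of the entry of $\bar H_Y$. Also,

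$$\|\tilde z-Yc^\circ\|_\infty\le\eta_0+\xi\le2\xi .$$

By $\mathcal E_4$, both runs obtain the same $\check H$ and $\check z$, and hence the same $\mathcal X'$. By induction they agree throughout, and they commit to the same $\hat I$. ■

**Proof of Proposition 1.** Choose a set $K$ of $k$ arcs uniformly at random. Costs are uniform on $[0,\sigma]$ for arcs in $K$, and uniform on $[1-\sigma,1]$ otherwise. The evader uses $r_w$, where $w$ is zero on $K$ and one elsewhere. Then $z^*\ge3/4$. Every $I\ne K$ leaves an arc of $K$ open and gives $z^t\le\sigma\le1/4$. In that case, report $0$.

Consider the interdictions that the policy would choose if all reports were $0$. They are independent of $K$, so the first $T$ of them include $K$ with probability at most $T/\binom mk$. Otherwise the actual run follows this sequence, and each period has loss at least $1/2$. Averaging gives a fixed $K$ for which the bound holds. For the last statement, use the same argument with $c=w$. ■

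**Proof of Proposition 2.** Put $\sigma=\zeta/q$, $\rho=\sigma2^{-q}$, $z_0=q\sigma/2$ and $b=\lceil\log_2((q+1)/\rho)\rceil$.

*The network.* A *ladder* is a series of $q$ pairs of parallel arcs, and has $2^q$ routes. Join the source to a middle node by $400q(k+1)$ disjoint ladders. Join the middle node to the sink by $2k$ parallel arcs, and choose a set $K$ of $k$ of these uniformly at random. Costs are uniform on $[0,\sigma]$ in the ladders, on $[0,\sigma/4]$ in $K$, and on $[3/4,1]$ for the other final arcs. Thus $\phi=4/\sigma$ and $z^*\ge3/4$.

*Routes of prescribed cost.* Fix $a\in K$ and condition on $c_a$. In a given ladder, let $Z$ count the routes with cost in $[z_0-c_a,\ z_0-c_a+\rho]$. This interval lies within $\sigma/4$ of $z_0$.

The cost of a route has a symmetric unimodal density, centered at $z_0$ and bounded by $1/\sigma$. Its variance is $q\sigma^2/12$. It therefore has mass at most $1/2$ within $\sigma/4$ of $z_0$, and at least $11/12$ within $\sigma\sqrt q$. By unimodality, the density is at least $1/(5\sigma\sqrt q)$ within $\sigma/4$ of $z_0$. Hence $\mathbb EZ\ge1/(5\sqrt q)$.

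Each of two distinct routes has an arc that the other lacks, so their costs have joint density at most $1/\sigma^2$. Hence

$$\mathbb EZ^2\le2^q\rho/\sigma+4^q\rho^2/\sigma^2=2,\qquad\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{50q}.$$

The ladders are independent, and the expected number with $Z>0$ is at least $8(k+1)$. By Chernoff's bound, at most $k$ of them have $Z>0$ with probability at most $e^{-k-1}$.

Truncation to $b$ digits lowers the cost of a path by at most $(q+1)2^{-b}\le\rho$. The following event is therefore determined by $K$ and $c^{[b]}$, and has probability at least $1-ke^{-k-1}$:

> For each $a\in K$, there are $k+1$ paths that end with $a$, use distinct ladders, and have truncated cost in $[z_0-\rho,z_0+\rho]$.

*The evader.* On this event he fixes such a list of $k(k+1)$ paths. Every $I\ne K$ misses some $a\in K$ and at least one of the $k+1$ ladders listed for $a$. He takes the first listed path that is open. If $I=K$, or if the event fails, he takes a shortest path for $c^{[b]}$.

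A listed path costs at most $z_0+2\rho\le\zeta$, and a shortest path for $c^{[b]}$ is within $\rho$ of optimal. So his path is always within $\zeta$ of shortest. His rule either belongs to $\mathcal R_{SP}$ or is specified by $K$ and $k(k+1)+1$ paths. These rules form a family of complexity $O(mk^2)$.

*The reports.* Report $z_0$ whenever a listed path is used. The error is at most $2\rho\le2^{-q}$, and the loss is at least $3/4-\zeta\ge1/2$. As in the proof of Proposition 1, the interdictions chosen under constant reports include $K$ within $T$ periods with probability at most $T/\binom{2k}k$. A union bound and averaging over $K$ complete the proof. ■

**Proof of Corollary 1.** Apply Theorem 1 with $\delta/2$ in place of $\delta$, and with $\eta$ equal to the resulting bound (6). Implement each sampled interdiction $\lceil2\eta^{-2}\ln(4NR/\delta)\rceil$ times and average the reports. By the Gaussian tail bound, all of the at most $NR$ averages have error at most $\eta$, with probability at least $1-\delta/2$. The conclusion of Theorem 1 holds for every such error sequence, which proves (i).

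The loss of a period is at most $m$. The expected generalized regret is therefore at most

$$m(2^b\phi)^2\big(d/\epsilon\delta\big)^{C'}+\epsilon T+m\delta T.$$

Taking $\epsilon=\delta=T^{-\alpha}$ with $\alpha=1/(2C'+1)$ proves (ii). ■

**Proof of Corollary 2.** Put $c=(w+e)/(W+1)$ and scale the reports accordingly. Then A1 and A2 hold with $\phi=(W+1)/\sigma$, $b=0$ and $d=m$. Take $\epsilon=1/(2(W+1))$. The stated tolerance is exactly (6) after scaling.

The terms $e_a$ add at most $1/4$ to any path, and $(W+1)c\ge w$. On the event of Theorem 1,

$$w^\top r_w(\hat I)\ \ge\ (W+1)\,c^\top r_w(\hat I)-\tfrac14\ \ge\ \max_{I\in\mathcal I}w^\top r_w(I)-\tfrac34 .$$

Both $w^\top r_w(\hat I)$ and the maximum are integers, so $\hat I$ is optimal for $w$. For normal errors, average repeated reports as in Corollary 1. ■

**Proof of Corollary 3.** We use the isolation argument of Mulmuley et al. (1987), as adapted to bounded densities by Beier and Vöcking (2006). Fix $I$ and an arc $a$ that lies on some, but not all, paths avoiding $I$. Given the other costs, the best path through $a$ and the best path avoiding $a$ differ in cost by $c_a$ plus a constant. They are therefore within $x$ of each other with probability at most $2\phi x$.

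If the two best paths avoiding $I$ are within $x$ of each other, this event occurs for an arc in their symmetric difference. Take

$$b=\big\lceil\log_2(4m^2\phi|\mathcal I|/\delta)\big\rceil,\qquad x=m2^{-b}.$$

By a union bound over $I$ and $a$, with probability at least $1-\delta/2$ every interdicted network has a shortest path that beats all other paths by more than $m2^{-b}$. Truncation then changes no shortest path, so the greedy evader uses the rule $r_{c^{[b]}}$.

Theorem 1, with $\delta/2$ in place of $\delta$, applies to this rule with $d=m$. Substituting $b$ into (6) gives the stated tolerance. Both events hold with probability at least $1-\delta$, and then $z_c(\hat I)=c^\top r_{c^{[b]}}(\hat I)\ge z^*-\epsilon$. ■
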